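# Exit Times of Langevin Dynamics from $k$-Time Statistics: A Sharp Tail Law and a Threshold at $k=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistics-informed neural network (SINN) is trained on one- and two-time statistics of a stationary process and is then used to simulate rare events. We determine how slowly a surrogate can leave a region if it reproduces all $k$-time distributions of its target exactly, at all lags. For one-dimensional Langevin dynamics in a confining polynomial potential and every $k\ge2$, each such surrogate stays in a given proper open interval up to time $t$ with probability $O(t^{-\lfloor k/2\rfloor})$. We construct a single stationary ergodic surrogate with continuous paths that attains this order for all $t\ge1$. Hence the mean exit time from equilibrium can be infinite when every two- and three-time statistic is correct, while four-time statistics force it to be finite. The same law holds in discrete time, with a mixing surrogate, for regenerative processes whose cycle length has an exponential moment and which admit a one-step cycle inside the region.

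## 1 Introduction

A learned model of stochastic dynamics can be compared with its target path by path or through statistics. The first comparison requires the driving noise, which data seldom contain. The second requires only trajectories, but leaves open which properties of the target the chosen statistics control.

The statistics-informed neural network of Zhu, Tang and Kim [1] takes the second route. Its loss contains the equilibrium density and the autocorrelations of $x$ and $x^2$, and further terms such as $\langle x^4(t)x^4(0)\rangle$ are suggested. The multidimensional version [2] adds cross-correlations and projected densities. Each of these quantities involves at most two times. In [1] the trained network reproduces the transition rate of a double-well system, and the authors note that the loss does not determine the process. We ask how wrong the waiting time for a transition can be at zero loss, and how many time points a loss needs to control it.

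Non-uniqueness itself is well understood. Courbage and Hamdan [3] constructed stationary non-Markovian laws that satisfy the Chapman–Kolmogorov equation of a given finite stochastic matrix. Föllmer, Wu and Yor [4] constructed non-Brownian processes with the $k$-time marginals of Brownian motion. Sequences that are $k$-wise independent can violate the central limit theorem [5] and produce anomalous random walks [6].

The closest quantitative results concern independent targets. Benjamini, Gurel-Gurevich and Peled [7] and Peled, Yadin and Yehudayoff [8] showed that the largest probability that $n$ $k$-wise independent bits all equal one has order $n^{-\lfloor k/2\rfloor}$. Pătraşcu and Thorup [9] produced overloaded intervals at many scales in 3- and 4-independent hashing by distributing keys down a tree. We use their recursive idea and the reduction to a moment problem in [7, 8].

We prove that $t^{-\lfloor k/2\rfloor}$ is the exact worst-case order of the exit-time tail for a class of Markov and regenerative targets, specified in Section 2. This goes beyond [7, 8] in three respects: (I) the target may be correlated and metastable, with an unbounded state space and continuous time; (II) one surrogate attains the bound at all time scales together, which is what makes the mean infinite for $k\le3$; (III) that surrogate is stationary and ergodic, and in discrete time it is mixing.

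Section 2 states the main theorems and Section 3 gives the construction. Section 4 applies them to Langevin dynamics and to recurrent networks. Section 5 concludes, and the longer proofs are in Appendices A–D.

## 2 Exit Times under Matched Statistics

Processes take values in a standard Borel space $E$. For a measurable set $G\subset E$, the exit time is
$$\tau(Y)=\inf\{t\ge0:Y_t\notin G\}.$$
Throughout, $k\ge2$ and $m=\lfloor k/2\rfloor$.

**Definition 1.** Processes $X$ and $Y$ are *$k$-equivalent* if $(X_{t_1},\dots,X_{t_k})$ and $(Y_{t_1},\dots,Y_{t_k})$ have the same law for all $t_1,\dots,t_k$.

A process that is 2-equivalent to the target has zero population loss for every density and correlation term mentioned above. We first recall the result for independent targets.

**Theorem 1** ([7, 8]). *Fix $k$ and $p\in(0,1)$. The maximum of $\Pr[\omega_1=\dots=\omega_n=1]$ over $k$-wise independent Bernoulli$(p)$ variables is $\Theta(n^{-m})$.*

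Two points separate this theorem from our question.

1. The optimal law depends on $n$. For $m=1$, mixing the optimal laws for $n=2^j$ with weights $\lambda_j$ only gives a mean waiting time of order at least $\sum_j\lambda_j2^j2^{-j}=1$. Divergence requires the scales to coexist in one law.
2. The state of a Markov chain depends on unboundedly many innovations. Making those innovations $k$-wise independent does not in general preserve its $k$-time laws.

A *word* $w$ is a finite nonempty string of elements of $E$, with length $|w|$. It is *good* if all its letters lie in $G$. For a law $W$ on words, $W_\ell$ is its conditional law given length $\ell$, and $X^W$ is the one-sided concatenation of independent $W$-words.

If the mean length is finite, the *stationary regenerative process* with word law $W$ is obtained as follows. Cut $\mathbb Z$ by a stationary renewal process with the length law of $W$, and fill the pieces independently from the laws $W_\ell$. Its finite-dimensional laws are the Cesàro limits of those of the shifts of $X^W$ [10]. Thus $k$-equivalence of $X^W$ and $X^{W'}$ passes to the stationary versions.

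We assume that, for some $a>0$, $z>1$ and $M<\infty$,
$$\int z^{|w|}\,dW\le M,\qquad W(w\text{ is good},\ |w|=1)\ge a. \tag{H}$$
For example, every finite irreducible Markov chain with a self-loop at a state of $G$ satisfies (H).

**Theorem 2** (Regenerative targets). *Let $X$ be stationary regenerative, satisfy (H), and have $\Pr[X_0\notin G]>0$.*

*(i) There is $C<\infty$ such that every $Y$ that is $k$-equivalent to $X$ satisfies $\Pr[\tau(Y)>n]\le Cn^{-m}$ for all $n\ge1$.*

*(ii) There is a stationary mixing $Y$, $k$-equivalent to $X$, with*
$$\Pr[\tau(Y)>n]\ge c\,n^{-m}\qquad\text{for all }n\ge1,$$
*where $c>0$ depends only on $k,a,z,M$.*

Mixing is meant in the sense of ergodic theory. The exit time of $X$ itself has an exponential tail, since $X$ leaves $G$ during its first word that is not good. Part (i) is a standard moment bound, proved in Appendix C, and uses only the $k$-time laws of the indicator of $G$. Part (ii) is the main result.

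**Continuous time.** Let $(Z_t)_{t\in\mathbb R}$ be a stationary Markov process in $\mathbb R^d$ with continuous paths, and let $G$ be open. Suppose that there are $h>0$, $\varepsilon\in(0,\frac12]$, a Borel set $D\subset G$ and a probability $\nu$ on $D$ such that:

- **(M1)** $\Pr_x[Z_h\in\cdot\,,\ Z_t\in G\text{ for }0\le t\le h]\ge\varepsilon\nu$ for all $x\in D$.
- **(M2)** The time $\sigma_D=\min\{n\ge1:Z_{nh}\in D\}$ is almost surely finite from every state, and $\sup_{x\in D}\mathrm E_x r^{\sigma_D}<\infty$ for some $r>1$.

**Theorem 3** (Continuous-time targets). *Assume (M1), (M2) and $\Pr[Z_0\notin G]>0$. There are $c,C>0$ such that every continuous $Y$ that is $k$-equivalent to $Z$ satisfies $\Pr[\tau(Y)>t]\le Ct^{-m}$ for all $t\ge1$. One such $Y$ is stationary and ergodic and satisfies $\Pr[\tau(Y)>t]\ge ct^{-m}$ for all $t\ge1$.*

Here the matching holds at all $k$-tuples of real times. The proof is in Appendix C.

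## 3 Construction of the Surrogate

The surrogate is a regenerative process in which one bit per word can force that word to be good. We need bits with long runs, and a word law in which forcing has the same cost at every length.

### 3.1 Input Sequence

**Proposition 1.** *For every $k\ge 2$ and $p\in(0,1)$ there is a stationary mixing sequence $(\omega_t)_{t\in\mathbb Z}$ of $k$-wise independent Bernoulli$(p)$ variables with*
$$\Pr[\omega_0=\dots=\omega_n=1]\ge c(k,p)\,n^{-m}\qquad\text{for all }n\ge1 .$$

The proof, in Appendix A, distributes ones down a hierarchy of windows. At every level one subwindow has a small chance of being filled completely, while the first $k$ moments of its count are preserved.

### 3.2 Substitution of Words

Suppose that $W_\ell(\text{good})\ge p$ for all $\ell$ in a set $\mathcal L$. We can then write
$$W_\ell=pW_\ell^1+(1-p)W_\ell^0$$
with probability laws $W^0_\ell,W^1_\ell$. We take $W^1_\ell=W_\ell(\cdot\mid\text{good})$ for $\ell\in\mathcal L$, and $W_\ell^0=W_\ell^1=W_\ell$ otherwise.

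**Lemma 1.** *(a) Partition an interval of $\mathbb Z$ into finite pieces and attach $k$-wise independent Bernoulli$(p)$ bits to them. Given the bits, fill the pieces independently, using $W_\ell^b$ for a piece of length $\ell$ and bit $b$. The result is $k$-equivalent to filling the pieces independently from the laws $W_\ell$.*

*(b) If $W$ and $W'$ have the same length law, and $W_\ell$ and $W'_\ell$ are $k$-equivalent for every $\ell$, then $X^W$ and $X^{W'}$ are $k$-equivalent.*

*Proof.* For (a), any $k$ sites meet at most $k$ pieces, and the bits of those pieces are independent. For (b), condition on the lengths. The words are then independent, and each contains at most $k$ of the sites. ∎

### 3.3 Choice of the Word Law

The obstacle is that $W_\ell(\text{good})$ need not be bounded below. In a double well, a long word will typically have visited the other basin. The next result removes this obstacle without changing any $k$-time law.

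**Proposition 2.** *Under (H) there are $p_0\in(0,1)$ and $\mu_0<\infty$, depending only on $k,a,z,M$, and a word law $W'$ such that:*

- *$X^{W'}$ is $k$-equivalent to $X^W$;*
- *every length has positive probability, and the mean length is at most $\mu_0$;*
- *$W'_\ell(\text{good})\ge p_0$ for every $\ell\ge1$.*

The proof is in Appendix B. A substitution at one finite scale makes long runs of good words more likely than single words of the same length. Merging such runs into new words then gives good words a fixed share of every length.

*Proof of Theorem 2(ii).* Take $W'$ from Proposition 2, and take $\omega$ from Proposition 1 with $p=p_0$. Independently of $\omega$, cut $\mathbb Z$ by the stationary renewal process with the length law of $W'$. Fill the piece that starts at $t$ and has length $\ell$ from $(W')_\ell^{\omega_t}$, using the $t$-th term of an independent i.i.d. uniform sequence. Call the result $Y$.

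Conditioning on the cuts and applying Lemma 1(a) shows that $Y$ is $k$-equivalent to the stationary process with word law $W'$, and hence to $X$. The renewal process is aperiodic with finite mean, so it is mixing. Thus $Y$ is a factor of a product of three mixing systems, and is stationary and mixing.

If a piece starts at $0$ and $\omega_0=\dots=\omega_n=1$, then every piece meeting $[0,n]$ is good. This event has probability at least $\mu_0^{-1}c(k,p_0)n^{-m}$. ∎

## 4 Applications

### 4.1 Two-State Dynamics

An elementary example shows the effect with explicit constants. The chain on $\{-1,1\}$ with flip rate $\lambda$ can be written as $X_t=e_{N_t}$, where $N$ is a Poisson process of rate $2\lambda$ and the $e_i$ are independent fair signs. For $G=\{1\}$ we have $\Pr[\tau(X)>t]=\frac12e^{-\lambda t}$.

Replace $e_i$ by the Walsh signs $r_*\prod_jr_j^{b_j(i)}$, where $b_j(i)$ are the binary digits of $i$ and $r_*,r_0,r_1,\dots$ are independent fair signs. Walsh signs are 3-wise independent, so the new process $Y$ is 3-equivalent to $X$ on $t\ge0$. The signs with indices $0,\dots,n$ are all positive with probability at least $1/(4(n+1))$. By Jensen's inequality,
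$$\Pr[\tau(Y)>t]\ge\frac1{4(1+2\lambda t)} .$$
The heavy tail therefore appears on the physical time scale $1/\lambda$. We do not claim stationarity for this example.

### 4.2 Langevin Dynamics

Consider the stationary solution $Z=(x,v)$ of
$$dx=v\,dt,\qquad dv=-\big(V'(x)+\gamma v\big)\,dt+\sqrt{2\gamma/\beta}\,dB, \tag{1}$$
where $\gamma,\beta>0$ and $V$ is a polynomial of even degree at least two with positive leading coefficient. This includes the anharmonic oscillator and the double well of [1].

**Corollary 1.** *Let $Z$ solve (1), or let $Z=x$ be a stationary Ornstein–Uhlenbeck process. Let $G=\{x\in I\}$ for a nonempty open interval $I\neq\mathbb R$. Then Theorem 3 applies, and Theorem 2 applies to $Z$ sampled at any fixed step. In particular:*

- *for $0<s<\lfloor k/2\rfloor$, the moment $\mathrm E\,\tau(Y)^s$ is bounded uniformly over all continuous $Y$ that are $k$-equivalent to $Z$;*
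- *one stationary ergodic such $Y$ has $\mathrm E\,\tau(Y)^{\lfloor k/2\rfloor}=\infty$.*

*Proof.* Fix $h>0$ and a bounded open interval $O\subset I$. By [11, Theorem 2.20], the solution of (1) killed on leaving $O\times\mathbb R$ has a continuous, strictly positive transition density on $(O\times\mathbb R)^2$. So (M1) holds with $D$ a closed ball in $O\times\mathbb R$ and $\nu$ its normalized Lebesgue measure.

By [12, Theorem 3.2], there are $\kappa>0$ and a locally bounded function $\mathcal V\ge1$ such that $|\mathrm E_yf(Z_t)-\mathrm Ef(Z_0)|\le C\mathcal V(y)e^{-\kappa t}$ whenever $|f|\le\mathcal V$. Such a bound implies (M2) for every compact set of positive stationary measure [13, Chapters 15–16]. Both facts are classical for the Ornstein–Uhlenbeck process.

Appendix C shows that the sampled chain satisfies (H). The moment statements follow by integrating the tail bounds. ∎

Thus a finite mean exit time is guaranteed exactly when $k\ge4$, and a finite variance exactly when $k\ge6$.

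**Remark 1.** The transition rate in [1] is the slope of $\Pr[x_t>0\mid x_0\le0]$. This is a two-time quantity, so our surrogates reproduce it exactly. Taking $k=3$ and $I=(-\infty,0)$ shows that the correct rate is compatible with an infinite mean waiting time for a particle started from equilibrium in the left well. Adding correlations $\langle f(x_t)g(x_0)\rangle$ to the loss cannot exclude this, for any choice of $f$ and $g$.

### 4.3 Further Assessment

**Realization by recurrent networks.** On finite horizons, the surrogates are limits of the networks in the approximation theorem of [1]:
$$s_{t+1}=\sigma(As_t+B\xi_t-\theta),\qquad y_t=Cs_t,\qquad s_0=0. \tag{2}$$
Here $\sigma$ is the logistic function and the inputs $\xi_t$ are independent standard Gaussians.

**Proposition 3.** *In the setting of Corollary 1, sample $x$ at a fixed step and fix $k\ge2$. There is $c>0$ with the following property. For every $T$, some sequence of networks (2) has outputs $y_1,\dots,y_{T+1}$ whose $k$-time laws and moments converge to those of the target, while*
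$$\liminf\ \Pr[y_1,\dots,y_{n+1}\in I]\ge c\,n^{-m}\qquad(1\le n\le T).$$

**An explicit four-time bound.** Four-time statistics control the exit time on the relaxation time scale of the target.

**Proposition 4.** *Let $X$ be a stationary Markov process whose time-$h$ transition operator has norm at most $\frac12$ on mean-zero $L^2$ functions, and let $\alpha=\Pr[X_0\notin G]>0$. Suppose that all four-time laws of $\mathbf 1\{Y_t\in G\}$ are within total variation distance $\delta$ of those for $X$. Then, for $N\ge1$,*
$$\Pr[\tau(Y)>(N-1)h]\le\frac{96}{(N\alpha)^2}+\frac{192}{(N\alpha)^3}+\frac{2\delta}{\alpha^4}.$$
*If $\delta=0$, then $\mathrm E\,\tau(Y)\le21h/\alpha$.*

For the two-state chain of Section 4.1, the last bound is within a factor of 30 of the true mean, for every $\lambda$. Both propositions are proved in Appendix D.

## 5 Conclusion

For the targets considered here, exact $k$-time statistics limit the exit-time tail to order $t^{-\lfloor k/2\rfloor}$, and one stationary ergodic surrogate attains this order at every scale. A loss built from densities and two-time correlations therefore cannot certify a finite mean exit time. Four time points are the least that can.

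These are worst-case statements, and they do not say which network gradient descent selects. The four-time guarantee bounds exit times from above only, and its bound on the mean requires exact matching at all lags. We have not shown that the constants for (1), measured in units of the Kramers time, are uniform in the barrier height.

## References

1. Y. Zhu, Y.-H. Tang, C. Kim. Learning stochastic dynamics with statistics-informed neural network. arXiv:2202.12278.
2. Z. Xu, C. Kim, A. J. Nonaka, Y. Zhu. Learning and generating time trajectories of multidimensional stochastic processes. arXiv:2611.17711.
3. M. Courbage, D. Hamdan. Chapman–Kolmogorov equation for non-Markovian shift-invariant measures. *Ann. Probab.* 22 (1994), 1662–1677.
4. H. Föllmer, C.-T. Wu, M. Yor. On weak Brownian motions of arbitrary order. *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000), 447–487.
5. R. C. Bradley, A. R. Pruss. A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. arXiv:0810.1707.
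6. I. Benjamini, G. Kozma, D. Romik. Random walks with $k$-wise independent increments. arXiv:math/0405601.
7. I. Benjamini, O. Gurel-Gurevich, R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
8. R. Peled, A. Yadin, A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059.
9. M. Pătraşcu, M. Thorup. On the $k$-independence required by linear probing and minwise independence. arXiv:1302.5127.
10. H. Thorisson. *Coupling, Stationarity, and Regeneration.* Springer, 2000.
11. T. Lelièvre, M. Ramil, J. Reygner. A probabilistic study of the kinetic Fokker–Planck equation in cylindrical domains. arXiv:2010.10157.
12. J. C. Mattingly, A. M. Stuart, D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101 (2002), 185–232.
13. S. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
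14. I. Meilijson. Mixing properties of a class of skew-products. *Israel J. Math.* 19 (1974), 266–270.
15. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43 (1978), 309–318.

## Appendix A. Stationary $k$-wise Independent Bits with Long Runs

We prove Proposition 1. It suffices to treat $k=2m+1$. Fix an integer $R$ with $Rp\ge2$ and $R(1-p)\ge2$.

For strings of length $Rn$, call a count $A$ *moderate* if $q=A/(Rn)$ lies in $[p/2,(1+p)/2]$. In that case $A\ge n$ and $Rn-A\ge n$. Let $H$ be the number of ones in the first $n$ places of a uniformly random string of length $Rn$ with $A$ ones.

**Lemma 2.** *There are $n_0$ and $c_1>0$ such that, for $n\ge n_0$ and moderate $A$, some law on $\{0,\dots,n\}$ has the same first $k$ moments as $H$ and mass at least $c_1n^{-m}$ at $n$.*

*Proof.* Put $x(j)=(j-qn)/\sqrt n$ and
$$\Sigma_{il}=\mathrm E\big[x(H)^{i+l}\,\mathbf 1\{|x(H)|\le1\}\big],\qquad0\le i,l\le k .$$
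Along any sequence with $n\to\infty$ and $q\to q_*$, the central limit theorem for the hypergeometric law gives $x(H)\Rightarrow\mathcal N\big(0,q_*(1-q_*)(1-1/R)\big)$. So $\Sigma$ converges to a positive definite matrix. By compactness, $\|\Sigma^{-1}\|$ is bounded uniformly over large $n$ and moderate $A$.

Let $\kappa=((1-q)/q)^k$, which is bounded, and set
$$b_i=x(n)^i+\kappa\,x(0)^i=n^{i/2}\big((1-q)^i+\kappa(-q)^i\big).$$
Since $k$ is odd, $b_k=0$. For $i\le2m$ we have $|b_i|\le(1+\kappa)n^m$. Therefore
$$\psi(j)=\mathbf 1\{|x(j)|\le1\}\sum_{l=0}^k(\Sigma^{-1}b)_l\,x(j)^l$$
satisfies $|\psi|\le C_1n^m$, and $\mathrm E[\psi(H)x(H)^i]=b_i$ for $0\le i\le k$. With $\epsilon=(C_1n^m)^{-1}$, the measure
$$(1-\epsilon\psi)\,\mathrm{Law}(H)+\epsilon(\delta_n+\kappa\delta_0)$$
is nonnegative and has the same moments of orders $0,\dots,k$ as $H$. ∎

**Finite windows.** We define laws $\Lambda_{j,A}$ on strings of length $R^j$ with $A$ ones. For $j=0$ there is only one choice. To sample $\Lambda_{j+1,A}$, divide the window into $R$ children of length $n=R^j$ and proceed as follows.

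1. Draw the count $H'$ of the first child from the law in Lemma 2 if $n\ge n_0$ and $A$ is moderate, and from the law of $H$ otherwise.
2. Scatter the other $A-H'$ ones uniformly over the remaining places, and record the count of each child.
3. Given the counts, fill the children independently from $\Lambda_{j,\cdot}$.

Step 2 is always possible, because moderate counts satisfy $A\ge n$ and $Rn-A\ge n$.

**Claim.** *$\Lambda_{j,A}$ is $k$-equivalent to the uniform law on strings with $A$ ones.*

*Proof.* By induction we may fill the children uniformly in step 3. Given $H'$, the probability that $r$ specified places in the first child and $s$ specified places outside it are all ones is then
$$\frac{(H')_r\,(A-H')_s}{(n)_r\,((R-1)n)_s},$$
where $(\cdot)_r$ is the falling factorial. For $r+s\le k$ this is a polynomial in $H'$ of degree at most $k$, so its mean is unchanged when $H$ replaces $H'$. These probabilities determine the $k$-site laws. ∎

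**A stationary law.** Let $u$ be an $R$-adic integer, with residues $u_j\in\{0,\dots,R^j-1\}$. The *level-$j$ windows* are the intervals $[iR^j-u_j,(i+1)R^j-u_j)$, $i\in\mathbb Z$. These partitions are nested.

On the compact space of pairs $(u,\omega)$, let $T(u,\omega)=(u+1,(\omega_{t+1})_t)$. Let $\mathcal G_j$ be generated by $u$ and the counts of all level-$j$ windows. Call a $T$-invariant law *admissible* if, for every $j$, the level-$j$ windows are independent given $\mathcal G_j$, with laws $\Lambda_{j,\text{count}}$. Under any $T$-invariant law, each $u_j$ is uniform.

For fixed $J$, take $u$ uniform, give the level-$J$ windows independent Binomial$(R^J,p)$ counts, and fill them from $\Lambda_{J,\cdot}$. This law is $T$-invariant and has the required conditional property for $j\le J$. By the Claim, its bits are pairwise independent Bernoulli$(p)$.

The conditional property at level $j$ is equivalent to invariance under resampling finitely many level-$j$ windows given their counts. Resampling maps continuous functions to continuous functions, so the property passes to weak limits. A limit point $\mathbb Q$ as $J\to\infty$ is therefore admissible, with pairwise independent Bernoulli$(p)$ bits.

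**Ergodicity.** Let $f$ depend on finitely many bits and one residue of $u$. Given $\mathcal G_j$, the variables $(f-\mathrm E[f\mid\mathcal G_j])\circ T^t$ are centered and have a finite range of dependence. Their averages thus tend to zero in $L^2(\mathbb Q)$.

Since $T^{-1}\mathcal G_j=\mathcal G_j$, the ergodic limit of $f$ is $\mathcal G_j$-measurable. Such $f$ are dense in $L^2$, so every invariant event belongs to every $\mathcal G_j$ up to null sets. Conditioning on the invariant $\sigma$-field therefore preserves admissibility.

Pairwise independence gives the law of large numbers, so almost every ergodic component has density $p$. Fix an ergodic admissible law $\mathbb Q_*$ of density $p$.

**Marginals and runs.** Under $\mathbb Q_*$, let $A_j$ be the count of the level-$j$ window containing $0$. The ergodic theorem gives $A_j/R^j\to p$. Any fixed $r\le k$ distinct sites lie in that window with probability tending to one. By the Claim, the probability that they are all ones equals
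$$\lim_{j\to\infty}\mathrm E\big[(A_j)_r/(R^j)_r\big]=p^r.$$
So the bits are $k$-wise independent.

Given a large $n$, take the least $j$ with $R^j\ge2(n+1)$. The sites $0,\dots,n$ lie in the first child of a level-$(j+1)$ window with probability $(R^j-n)/R^{j+1}\ge1/(2R)$. The count $A_{j+1}$ is moderate with probability at least $1-1/(4R)$. Both events belong to $\mathcal G_{j+1}$, so Lemma 2 yields
$$\mathbb Q_*[\omega_0=\dots=\omega_n=1]\ge\frac{c_1}{4R}R^{-jm}\ge\frac{c_1}{4R}\big(2R(n+1)\big)^{-m}.$$
Small $n$ are covered by monotonicity, after decreasing the constant.

**Mixing.** We apply a random time change of the kind studied in [14]. Let $(e_t)$ be i.i.d. uniform on $\{1,2\}$ and independent of $\omega$. Set $N_0=0$, $N_{t+1}-N_t=e_t$ and $\omega'_t=\omega_{N_t}$. The indices $N_t$ are distinct, so $\omega'$ is $k$-wise independent. Also $\omega'_0=\dots=\omega'_n=1$ whenever $\omega_0=\dots=\omega_{2n}=1$.

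The sequence $\omega'$ is a factor of the skew product $S(e,y)=(\vartheta e,T^{e_0}y)$, where $\vartheta$ is the shift. It remains to show that $S$ is mixing.

Let $\mathsf Ug=g\circ T$. Take bounded functions $f=f_1(e)f_2(y)$ and $g=g_1(e)g_2(y)$, with $f_1,g_1$ depending on $e_{-d},\dots,e_{d-1}$. For $t>2d$, averaging over $e_d,\dots,e_{t-d-1}$ gives
$$\mathrm E[f\cdot g\circ S^t]=\mathrm E\Big[f_1\cdot(g_1\circ\vartheta^t)\,\Big\langle f_2,\ \mathsf U^{N'}\big(\tfrac{\mathsf U+\mathsf U^2}{2}\big)^{t-2d}g_2\Big\rangle\Big],$$
where $N'$ is the sum of the other steps among $e_0,\dots,e_{t-1}$.

On the unit circle, $|\lambda+\lambda^2|<2$ unless $\lambda=1$. By the spectral theorem and ergodicity, $\big(\frac{\mathsf U+\mathsf U^2}2\big)^sg_2\to\mathrm Eg_2$ in $L^2$. The expression above therefore tends to $\mathrm Ef\,\mathrm Eg$. Such products span a dense subspace of $L^2$, which proves Proposition 1. ∎

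## Appendix B. A Word Law with Good Words at Every Length

We prove Proposition 2. Write $W^{*j}$ for the law of $j$ concatenated independent $W$-words. By Jensen's inequality we may decrease $z$, in a way depending only on $z$ and $M$, so that $\int z^{|w|}dW\le3/2$.

**Step 1: good words of every length.** Let $W^{(1)}=\sum_{j\ge1}2^{-j}W^{*j}$. This only groups consecutive words, so $X^{W^{(1)}}$ has the law of $X^W$. Moreover,
$$\int z^{|w|}\,dW^{(1)}\le3,\qquad W^{(1)}(\text{good},\ |w|=\ell)\ge(a/2)^\ell .$$

**Step 2: substitution at one scale.** Choose $\ell_0$ such that $\rho=z(1-3z^{-\ell_0})>1$. By Markov's inequality, $W^{(1)}(|w|\le\ell_0)\ge\rho/z$. Put $p_1=(a/2)^{\ell_0}$, and let $c=c(k,p_1)$ be the constant of Proposition 1. Choose $N$ with
$$c\rho^N\ge4\ell_0N^{m+1}.$$

Draw $N$ independent lengths from $W^{(1)}$. Fill the pieces as in Lemma 1(a), with $\mathcal L=\{1,\dots,\ell_0\}$ and $N$ consecutive bits from Proposition 1. Let $\widetilde W$ be the law of the concatenated word. It has the same length law as $(W^{(1)})^{*N}$ and, given the length, the same $k$-site laws.

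If all $N$ lengths are at most $\ell_0$ and all bits equal one, the word is good. Hence
$$\widetilde W(\text{good},\ N\le|w|\le N\ell_0)\ge(\rho/z)^NcN^{-m}\ge4N\ell_0z^{-N}.$$
Some $K\in[N,N\ell_0]$ therefore has $\widetilde W(\text{good},\ |w|=K)\ge4z^{-N}\ge4z^{-K}$.

Set $W^{(2)}=\frac12(W^{(1)}+\widetilde W)$. By Lemma 1(b), $X^{W^{(2)}}$ is $k$-equivalent to the concatenation of words with law $\frac12\big(W^{(1)}+(W^{(1)})^{*N}\big)$, and that concatenation has the law of $X^W$.

Let $f(\ell)=W^{(2)}(|w|=\ell)$ and $g(\ell)=W^{(2)}(\text{good},\ |w|=\ell)$. We have shown that
$$g(1)\ge a/4,\qquad g(K)\ge2z^{-K},\qquad\sum_\ell f(\ell)z^\ell\le3^N. \tag{B.1}$$

**Step 3: merging runs.** In a sequence of independent $W^{(2)}$-words, mark each good word independently with probability $\frac12$. Cut after every unmarked word. The resulting blocks are i.i.d., and we let $W'$ be their law. Again this only groups words, so $X^{W'}$ is $k$-equivalent to $X^W$.

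A block contains at most two words on average. Wald's identity and Jensen's inequality bound its mean length by $\mu_0=2N\log3/\log z$.

Let $r(\ell)=\sum_{j\ge0}(g/2)^{*j}(\ell)$, with $r(0)=1$. This is the probability that the sequence begins with marked words of total length exactly $\ell$. By the renewal property, $r(\ell+\ell')\ge r(\ell)r(\ell')$. Since (B.1) gives $r(1)\ge a/8$ and $r(K)\ge z^{-K}$, division with remainder by $K$ yields
$$r(\ell)\ge(a/8)^Kz^{-\ell}\qquad(\ell\ge0).$$

Split a block according to the length $j$ of its last word. Using $r(\ell-j)\,r(j-1)\le r(\ell-1)$, we get
$$W'(|w|=\ell)\le\sum_{j=1}^\ell r(\ell-j)f(j)\le r(\ell-1)\sum_{j\ge1}\frac{f(j)}{r(j-1)}\le r(\ell-1)\,(8/a)^K3^N .$$
A block is good if its last word is a good unmarked word of length one. Thus
$$W'(\text{good},\ |w|=\ell)\ge r(\ell-1)\,g(1)/2\ge r(\ell-1)\,a/8>0 .$$
Dividing these estimates proves Proposition 2 with $p_0=(a/8)^{N\ell_0+1}3^{-N}$. ∎

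## Appendix C. The Upper Bound and Continuous Time

**Proof of Theorem 2(i).** Let $\alpha=\Pr[X_0\notin G]$ and
$$S_n(Y)=\sum_{t=0}^n\big(\mathbf 1\{Y_t\notin G\}-\alpha\big).$$
If $\tau(Y)>n$, then $S_n(Y)=-(n+1)\alpha$. Since $2m\le k$,
$$\Pr[\tau(Y)>n]\le\frac{\mathrm E\,S_n(Y)^{2m}}{((n+1)\alpha)^{2m}}=\frac{\mathrm E\,S_n(X)^{2m}}{((n+1)\alpha)^{2m}} .$$

Let $\chi_1,\chi_2,\dots$ be the sums of $\mathbf 1\{X_t\notin G\}-\alpha$ over the successive words that start at nonnegative times. They are i.i.d. and have all moments by (H). They are centered by the renewal-reward theorem.

At most $n+1$ words start in $[0,n]$. So $|S_n(X)|$ is at most $\max_{j\le n+1}|\chi_1+\dots+\chi_j|$ plus the distances from $0$ and from $n+1$ to the next cut. Those distances have a fixed law with all moments. The Doob and Marcinkiewicz–Zygmund inequalities now give $\mathrm E\,S_n(X)^{2m}=O(n^m)$. ∎

**Proof of Theorem 3.** Rescale time so that $h=1$. Let $\mathcal K(x,\cdot)$ be the law of the path on $[0,1]$ started at $x$.

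*Splitting.* For $x\in D$, restrict $\mathcal K(x,\cdot)$ to paths in $G$ and disintegrate with respect to the endpoint $y$. This gives a kernel $\Gamma(x,y;\cdot)$. By (M1), for $\nu$-almost every $y$ it is carried by paths in $G$ from $x$ to $y$, and
$$\mathcal K(x,\cdot)=s(x)\int\Gamma(x,y;\cdot)\,\nu(dy)+(1-s(x))\,\mathcal K'(x,\cdot),\qquad s=\varepsilon\mathbf 1_D,$$
with a probability kernel $\mathcal K'\le2\mathcal K$.

We use Nummelin's splitting [15]. At each integer $t$, toss a coin with success probability $s(Z_t)$. On success, draw $Z_{t+1}$ from $\nu$ and the connecting path from $\Gamma(Z_t,Z_{t+1};\cdot)$. On failure, draw the path from $\mathcal K'$.

For successive successes $t<t'$, a *tour* consists of the states $Z_{t+1},\dots,Z_{t'}$ and the paths on the failure steps between them. The tours are i.i.d. Given all tours, the paths on the success steps are independent with laws $\Gamma$.

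A tour starts in $D$, and each visit to $D$ ends it with probability $\varepsilon$. After a failure, the return time to $D$ has a uniformly bounded exponential moment, by (M2) and $\mathcal K'\le2\mathcal K$. Lowering $r$ brings this moment below $1/(1-\varepsilon)$, by Jensen's inequality. Summing a geometric series shows that the tour length has an exponential moment.

A tour has length one with probability $\varepsilon$, and its state then has law $\nu$. So the sampled chain satisfies (H), and Theorem 2(i) gives the upper bound.

*Encoding the path.* Each unit of time must be governed by a single letter, so that $k$ real times involve only $k$ letters. Call $t$ a *pivot* if it forms a tour of length one. Put $\bar Z_t=*$ at pivots and $\bar Z_t=Z_t$ elsewhere, and define
$$\zeta_t=\begin{cases}(Z_{t+s})_{0\le s\le1},&\text{if the coin at }t\text{ fails},\\(\bar Z_t,\bar Z_{t+1}),&\text{if it succeeds}.\end{cases}$$

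Cut $\zeta$ at the pivots. Each resulting word is a function of the tours following one pivot, up to and including the next tour of length one. The words are therefore i.i.d., and their lengths have an exponential moment by the same geometric-series argument. The one-letter word $(*,*)$ has probability $\varepsilon$. Hence $\zeta$ satisfies the hypotheses of Theorem 2, with $\{(*,*)\}$ in the role of $G$.

Given $\zeta$, the erased states at the pivots are independent with law $\nu$. We can thus realize $Z$ as
$$Z|_{[t,t+1]}=\Phi(\zeta_t,y_t,y_{t+1},U_t), \tag{C.1}$$
where the $y_t$ are i.i.d. with law $\nu$, the $U_t$ are i.i.d. uniform, and $\zeta,y,U$ are independent. The map $\Phi$ returns $\zeta_t$ if that letter is a path. Otherwise it replaces each $*$ by the corresponding $y$ and uses $U_t$ to sample from $\Gamma$.

*Substitution.* Let $\zeta'$ be the surrogate of $\zeta$ from Theorem 2(ii), independent of $(y,U)$. Define $Z'$ by (C.1) with $\zeta'$ in place of $\zeta$. Any $k$ real times involve at most $k$ letters, so $Z'$ is $k$-equivalent to $Z$. Adjacent pieces join continuously almost surely, because $(\zeta'_t,\zeta'_{t+1})$ has the law of $(\zeta_t,\zeta_{t+1})$. If $\zeta'_0=\dots=\zeta'_n=(*,*)$, then $Z'$ almost surely stays in $G$ on $[0,n+1]$.

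Finally, let $Y_t=Z'_{t+\upsilon}$ with $\upsilon$ independent and uniform on $[0,1)$. Since $Z$ is stationary, $Y$ is still $k$-equivalent to $Z$. It is a factor of the suspension flow over the ergodic system $(\zeta',y,U)$, so it is stationary and ergodic. Taking $n=\lceil t\rceil$ above gives the lower bound. ∎

## Appendix D. Networks and the Four-Time Bound

**Proof of Proposition 3.** Let $Y$ be the position coordinate of the surrogate given by Theorem 2(ii) for the sampled chain. Its marginals have all moments. By rounding and truncation, the law of $(Y_0,\dots,Y_T)$ is a limit of finitely supported laws, both weakly and in all moments. It therefore suffices to approximate a law $\sum_{i=1}^Nq_i\delta_{v^i}$ on $\mathbb R^{T+1}$.

Choose $\theta_1<\dots<\theta_{N-1}$ dividing the line into intervals of Gaussian masses $q_1,\dots,q_N$. For a large parameter $\lambda$, put $\theta_0=-\lambda$. Use neurons $b$ and $s^{i,j}$, for $1\le i\le N$ and $0\le j\le T$, all started at zero:
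$$b_{t+1}=\sigma(\lambda),\qquad s^{i,0}_{t+1}=\sigma\big(\lambda(\xi_t-\theta_{i-1}-\lambda^2b_t)\big),\qquad s^{i,j+1}_{t+1}=\sigma\big(\lambda(s^{i,j}_t-\tfrac12)\big).$$

As $\lambda\to\infty$, induction on $t$ shows that, almost surely, $s_t^{i,j}$ tends to the indicator that $t=j+1$ and $\xi_0$ lies in an interval of index at least $i$. With $v^0=0$, set
$$y_t=\sum_{i,j}(v^i_j-v^{i-1}_j)\,s^{i,j}_t.$$
Then $(y_1,\dots,y_{T+1})$ converges boundedly to $v^{i}$ when $\xi_0$ lies in the $i$-th interval.

A diagonal sequence of networks thus converges to $(Y_0,\dots,Y_T)$ in law and in moments. Since $I$ is open, the portmanteau theorem gives the stated lower bound. ∎

**Proof of Proposition 4.** Let $P$ be the time-$h$ transition operator, and let $f=\mathbf 1_{E\setminus G}-\alpha$. Then $|f|\le1$ and $\|f\|_2^2\le\alpha$.

For four ordered grid times with gaps $ih,jh,lh$, the Markov property gives
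$$\mathrm E\big[f(X_{t_1})f(X_{t_2})f(X_{t_3})f(X_{t_4})\big]=\langle F_1,P^jF_2\rangle,\qquad F_1=f\,(P^*)^if,\quad F_2=f\,P^lf .$$
We have $|\mathrm EF_1|\le2^{-i}\alpha$ and $\|F_1\|_2\le2^{-i}\sqrt\alpha$, and likewise for $F_2$ with $l$ in place of $i$. Separating the means bounds the expectation in absolute value by
$$2^{-i-l}\alpha^2+2^{-i-j-l}\alpha.$$

Summing over ordered quadruples, with at most $24$ orderings of each, gives
$$\mathrm E\Big(\sum_{n=0}^{N-1}f(X_{nh})\Big)^4\le96N^2\alpha^2+192N\alpha .$$
Replacing $X$ by $Y$ changes this moment by at most $2\delta N^4$. On the event $\tau(Y)>(N-1)h$ the sum equals $-N\alpha$, so Markov's inequality proves the tail bound.

If $\delta=0$, summing that bound over $N$ gives
$$\mathrm E\,\tau(Y)\le\frac h\alpha\int_0^\infty\min\Big\{1,\frac{96}{x^2}+\frac{192}{x^3}\Big\}\,dx\le\frac h\alpha\Big(11+\frac{96}{11}+\frac{96}{121}\Big)<\frac{21h}{\alpha}.\qquad∎$$
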